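# A short proof of consistency for epidemic changepoint detection with an unknown background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodakis and Marsland proposed a detector that learns the background level of a time series while searching for epidemic segments. Their main guarantee is that, for Gaussian changes in mean or variance, it recovers the number and positions of the segments. Its proof imports a tail bound for stochastic gradient descent and the consistency theory of another detector.

We give a direct proof from Markov's inequality, a counting lemma and an induction over time. Mean and variance are treated together, and the rates are those originally claimed. Read literally, the original statement is false: it needs a constant in the signal-to-noise condition, separation between segments and, for variances, a suitable starting value. We supply these and give a counterexample for each omission. The first two are automatic when a fixed epidemic signal is sampled ever more densely. We also give a short proof of the companion convergence theorem for a growing penalty.

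## 1 Introduction

The study of epidemic changes, in which a time series leaves its baseline and later returns to it, goes back to Levin and Kline (1985). Such changes describe copy number variation along a genome or the transit of a planet across a star. If the baseline is known, they can be located by minimising a penalised cost with Optimal Partitioning (Jackson et al., 2005).

An unknown baseline is harder to handle, because it links distant parts of the series. Fisch et al. (2018) estimate it robustly in advance, and Zhao and Yau (2019) optimise over it in an outer loop. Juodakis and Marsland (2020), henceforth JM, update it inside the dynamic programme and then segment the data again with the final value. To prove consistency (their Theorem 2), they treat the updates as stochastic gradient descent, apply a tail bound of Harvey et al. (2019), and then invoke the analysis of Fisch et al. Both imported results have long proofs. The tail bound also requires unbiased updates, which is not verified for an algorithm that selects its own data and can discard points it has accepted.

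Our aim is to prove this theorem without either result. The first pass is itself an exact minimisation, for a background that varies in time. A single lemma therefore serves both passes: accurate background values give an accurate segmentation. An accurate segmentation in turn gives an accurate next background value, and induction completes the argument.

Section 2 sets out the model and the earlier ideas we use. Section 3 states the results and compares them with those of JM. The proofs are in the appendices, with the main one in Appendix B.

## 2 Background

The observations $x_0,\dots,x_n$ are independent, with densities $f(\cdot\,;\theta(t))$, where

$$
\theta(t)=\begin{cases}\theta_i\ne\theta_0 & \text{if } t\in S_i=[s_i,e_i],\ 1\le i\le k,\\ \theta_0&\text{otherwise.}\end{cases}\tag{1}
$$

The $S_i$ are disjoint intervals of integers, listed in order. Write $G$ for the set of background indices. Let $g_i=s_i-e_{i-1}-1$, with $e_0=-1$, be the length of the gap before $S_i$.

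The cost of a point is $\mathcal C(x;\theta)=-\log f(x;\theta)$, and that of an interval is $\mathcal C(J)=\min_\theta\sum_{u\in J}\mathcal C(x_u;\theta)$. A *segmentation* of $[m,t]$ is a family of disjoint subintervals $J_1,\dots,J_q$, each of length at most $l$. Given a penalty $\beta$ and background values $v_u$, its cost is

$$
\sum_{u\in[m,t]\setminus\bigcup J_i}\mathcal C(x_u;v_u)+\sum_{i=1}^q\mathcal C(J_i)+q\beta .\tag{2}
$$

A standard way to study such criteria is to bound the noise on all intervals and compare the minimiser with the truth (Yao, 1988; Boysen et al., 2009; Wang et al., 2018; Zheng et al., 2019), and we follow it. The closest result is that of Fisch et al. (2018), who treat a constant, robustly estimated background by reduction to classical changepoint detection. These results do not cover background values that depend on earlier segmentations.

We borrow two further devices. Applying Markov's inequality to the square root of a likelihood ratio is familiar from Barron and Cover (1991). The logarithmic cumulative error of a running estimate is a theme of prequential analysis (Dawid, 1984), and our identity (8) is a scalar form of the least squares recursion used by Lai and Wei (1982).

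## 3 Segmentation with an estimated background parameter

We state the detector with an initial block of $m$ points. The algorithm of JM is the case $m=1$.

> **Algorithm 1.**
> 1. Set $F(m-1)=0$ and $B(m-1)=[0,m-1]$. Let $w_{m-1}$ be the maximum likelihood estimate from $B(m-1)$.
> 2. For $t=m,\dots,n$, compute
> $$F_B=F(t-1)+\mathcal C(x_t;w_{t-1}),\qquad F_S=\min_{\max(m-1,\,t-l)\le s<t}F(s)+\mathcal C([s+1,t])+\beta .$$
>    - If $F_B<F_S$, set $F(t)=F_B$ and $B(t)=B(t-1)\cup\{t\}$, and estimate $w_t$ from $B(t)$.
>    - Otherwise set $F(t)=F_S$, $B(t)=B(s)$ for a minimising $s$, and $w_t=w_{t-1}$.
> 3. Repeat step 2 with the background fixed at $w_n$. Return $w_n$ and the resulting segments $[\hat s_i,\hat e_i]$, $1\le i\le\hat k$.

We need only two properties of this procedure.

**Lemma 1.** *(a) The set $B(t)$ is the complement in $[0,t]$ of a segmentation that minimises (2), with $v_u=w_{u-1}$ in the first pass and $v_u=w_n$ in the second.*

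*(b) In the first pass, $w_t$ is the estimate from $B(t')$ for some $t'\le t$ with $B(t)\subseteq[0,t']$.*

*Proof.* In any segmentation, the last point either is background or ends a segment. Part (a) follows by induction, however the numbers $v_u$ were produced. For (b), let $t'$ be the last time up to $t$ at which $F_B<F_S$, or $m-1$ if there is none. ∎

### 3.1 Convergence

Theorem 1 of JM does not specify the penalty, but its proof lets the penalty increase with the sample size. We prove that version.

**Theorem 1.** *Consider a change in mean, analysed with $m=1$, fixed $l$ and cost $(x-\theta)^2/2$. Let the true segments have fixed positions, lengths at most $l$ and iid levels, with (1) holding given the levels. Suppose that a background point and a segment point have finite marginal variances, and means $\theta_0$ and $\mu_S$ respectively. Let $\hat w_t$ be the estimate returned on $x_{0:t}$ with penalty $\beta_t\to\infty$. Then, almost surely:*

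1. *$\hat w_t\to\theta_0$ if $\mu_S=\theta_0$;*
2. *$\limsup_t|\hat w_t-\theta_0|\le|\mu_S-\theta_0|\,l/(l+g)$ if successive segments are separated by at least $g$ background points.*

The proof is in Appendix A. JM assume symmetric, strongly unimodal (log-concave) laws, which have finite variance. For a fixed penalty the statement can fail (Proposition 1(d)), and we make no convergence claim in that case.

### 3.2 Consistency

Now let $f$ be Gaussian, with $\theta$ either its mean or its variance and the other parameter known. Take $\beta=\alpha\log(n)^{1+\delta}$ with $\alpha,\delta>0$. JM assume

$$
(e_i-s_i)\Delta_i>\log(n)^{1+\delta}\quad\text{for all } i,\tag{3}
$$

where $\Delta_i$ is an unspecified function of the strength of the change. For changes in mean and in variance respectively, we take

$$
\Delta_i=\frac{(\mu_i-\mu_0)^2}{4\sigma^2},\qquad \Delta_i=\log\left\{\frac12\left(\frac{\sigma_i}{\sigma_0}+\frac{\sigma_0}{\sigma_i}\right)\right\}.
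$$

For the mean we set $m=1$, exactly as in JM. Their starting value $x_0$ cannot serve as a variance, so in that case we use a burn-in of $m=\lceil\beta\rceil$ points. A burn-in is also used by Fisch et al. (2020). In the variance case, fix $\rho\ge2$ such that $1/\rho\le\theta_i/\theta_0\le\rho$ for all $i$. Changes in mean are unrestricted.

**Theorem 2.** *There are constants $K,A,C$, depending only on $k$ and (for variances) $\rho$, with the following property. Suppose that*

$$
|S_i|\le l\quad\text{and}\quad\min(|S_i|,g_i)\,\Delta_i\ge K\beta\qquad\text{for all } i.\tag{4}
$$

*Then for every $\epsilon>0$ and all $n>n_0(\epsilon,\alpha,\delta,k,\rho)$,*

$$
P\left(\hat k=k,\ \ |\hat s_i-s_i|<\frac{A\beta}{\Delta_i},\ \ |\hat e_i-e_i|<\frac{A\beta}{\Delta_i}\ \ \text{for } 1\le i\le k\right)\ge1-Cn^{-\epsilon}.\tag{5}
$$

The proof is in Appendix B. Inequality (5) is the conclusion of JM's Theorem 2. Positions and levels may vary with $n$, and the background may be a vanishing fraction of the data.

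JM introduce consistency in terms of a function sampled with increasing density. In that setting all segment and gap lengths are of order $n$, so the lower bound in (4) holds for large $n$.

**Corollary 1.** *Let $\theta(t)=\vartheta(t/n)$, where $\vartheta$ is a fixed function equal to $\theta_0$ except on $k$ disjoint closed subintervals of $(0,1]$ of positive length, on each of which it takes another constant value. If $l\ge\max_i|S_i|$, then (5) holds for every $\alpha,\delta,\epsilon>0$ and all large $n$.*

### 3.3 Necessity of the corrections

If the unspecified strength in (3) is taken to be our $\Delta_i/(K\alpha)$, then (3) gives the lower bound on $|S_i|$ in (4). Theorem 2 thus differs from the literal original in this scaling, in the gap condition and in the burn-in. None of the three can simply be omitted.

**Proposition 1.**

*(a) If the strength function does not depend on $\alpha$, then (3) does not imply (5) for all $\alpha$, even with gaps of order $n$.*

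*(b) Without a gap condition, (5) can fail even for segments with fixed levels and lengths of order $n$.*

*(c) For a change in variance with $m=1$, (5) fails for $\epsilon>3$, even in the setting of Corollary 1.*

*(d) For any fixed penalty, Theorem 1 fails for some symmetric log-concave background.*

The examples are in Appendix C. Fisch et al. (2018) avoid the first two problems by assuming a larger power of $\log n$, for gaps as well as segments.

## 4 Discussion

The proof uses the form of the penalty only to make $(2+\epsilon)\log(n)/\beta$ small. It therefore also covers $\delta=0$ when $\alpha$ is large enough in terms of $\epsilon$, $k$ and $\rho$. It applies to the first pass as well as the second, so the online version of the detector, which JM examined by simulation, also satisfies (5).

Our constants depend on $k$ and $\rho$ and have not been optimised. We make no claim when these quantities grow with $n$, or about the two-level nuisance detector of JM.

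## A Proof of Theorem 1 (Convergence)

Let $\bar x_t$ be the mean of $x_{0:t}$, and put $V=\sup_t(t+1)^{-1}\sum_{u\le t}x_u^2$. Observations in one residue class modulo $l$ are independent, and each has one of two laws. The strong law, applied to each class and each law, gives $V<\infty$ and $\bar x_t-\mathbb E\bar x_t\to0$ almost surely.

Fix such a realisation and any $\beta\ge12lV$, and put $\eta=3lV/\beta\le1/4$. We show by induction that $w_t^2\le2V$, starting from $w_0^2=x_0^2\le V$. If the bound holds before time $t$, the empty segmentation costs at most

$$\sum_{u=1}^t(x_u^2+w_{u-1}^2)\le3V(t+1).$$

An optimal segmentation therefore has at most $3V(t+1)/\beta$ segments, which cover at most $\eta(t+1)$ points. Apply this at both $t$ and the time $t'$ of Lemma 1(b). It shows that $w_t$ is the mean of all but at most $2\eta(t+1)\le(t+1)/2$ of the points $x_{0:t}$. Hence $w_t^2\le2V$.

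The residuals $x_u-w_t$ sum to zero over $B(t')$, so by the Cauchy–Schwarz inequality,

$$
|\bar x_t-w_t|=\frac1{t+1}\Big|\sum_{u\in[0,t]\setminus B(t')}(x_u-w_t)\Big|\le\sqrt{2\eta\cdot6V}=6V\sqrt{l/\beta}.
$$

Thus $\hat w_t-\mathbb E\bar x_t\to0$. Finally, $\mathbb E\bar x_t-\theta_0$ equals $\mu_S-\theta_0$ times the fraction of segment points, whose upper limit in case 2 is at most $l/(l+g)$. ∎

## B Proof of Theorem 2 (Consistency)

After shifting and rescaling, we are in one of two cases.

- **Mean:** $\sigma=1$, $y_u=x_u$ and $\Theta=\mathbb R$.
- **Variance:** $\mu=0$, $\theta_0=1$, $y_u=x_u^2$ and $\Theta=[1/\rho,\rho]$.

In both, maximum likelihood estimates are averages of the $y_u$. Let $\bar\phi$ be the point of $\Theta$ nearest to $\phi$, and put

$$
z_u=y_u-\theta(u),\qquad R_u(\phi)=\mathcal C(x_u;\phi)-\mathcal C(x_u;\theta(u)),\qquad \kappa_i=|\theta_i-\theta_0|,\qquad L=(2+\epsilon)\log n.
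$$

The letters $c,C$ denote positive constants that depend only on $k$ and $\rho$ and may change between lines. We choose a small $\gamma\in(0,1/4]$, then a large $K$, and then $n_0$ so that $L/\beta$ is as small as needed. In particular, $L\le\gamma\beta$.

Since $\Delta_i\le C\kappa_i^2$, we may rename $K$ and assume

$$
\min(|S_i|,g_i)\ge K\beta/\kappa_i^2 .\tag{6}
$$

This gives $g_1\ge m$, so the initial block is background.

### B.1 Bounds on the noise

Call an interval *pure* if it lies in $G$ or in one $S_i$. List the variables $z_u$, $u\in G$, in time order as $\zeta_1,\zeta_2,\dots$, and let $a_N$ be the mean of the first $N$. The following lemma does not use (6).

**Lemma 2.** *With probability at least $1-Cn^{-\epsilon}$, the following hold for every pure interval $I$ and every sequence $(\phi_u)_{u\in I}$ that is either constant or, when $I\subseteq[m,n]$, equal to $(w_{u-1})$:*

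*(i) $\sum_I R_u(\phi_u)\ge c\sum_I(\bar\phi_u-\theta(u))^2-2L$;*

*(ii) $\sum_I R_u(\bar\phi_u)\le C\sum_I(\bar\phi_u-\theta(u))^2+CL$;*

*(iii) $|\sum_I z_u|\le C(|I|\kappa+L/\kappa)$ for all $\kappa>0$, with $\kappa\le\rho$ in the variance case;*

*(iv) $Na_N^2\le CL$ for all $N\ge m$, and $\sum_{N\ge m}a_N^2\le CL$.*

*Proof.* Let $\psi_u(\lambda)=\log\mathbb Ee^{\lambda z_u}$. Suppose that each $\lambda_u$ depends only on $x_0,\dots,x_{u-1}$ and that $\psi_u(\lambda_u)<\infty$. Over any fixed set of indices, $\exp\sum(\lambda_uz_u-\psi_u(\lambda_u))$ has mean one. By Markov's inequality,

$$
\sum\lambda_uz_u\le\sum\psi_u(\lambda_u)+L\tag{7}
$$

except with probability at most $e^{-L}$.

For a constant $\lambda\neq0$, failure means that $\sum z_u$ lies in a certain half-line. Half-lines pointing the same way are nested, so (7) holds for all constants simultaneously except with probability at most $2e^{-L}$. We use these bounds $O(n^2)$ times, and $n^2e^{-L}=n^{-\epsilon}$.

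Since $R_u(\phi)$ is affine in $z_u$, (7) gives

$$s\sum_IR_u(\phi_u)\le\sum_I\Lambda_s(\phi_u)+L,\qquad \Lambda_s(\phi)=\log\mathbb Ee^{sR_u(\phi)}.$$

Let $\theta$ be the true parameter on $I$. In the two cases,

$$
\Lambda_s(\phi)=\tfrac12s(1+s)(\phi-\theta)^2,\qquad \Lambda_s(\phi)=-\tfrac s2\log r-\tfrac12\log\{1-s(r-1)\},\quad r=\theta/\phi .
$$

The quantity $-2\Lambda_{-1/2}(\phi)$ equals $(\phi-\theta)^2/4$ or $\log\{(1+r)/(2\sqrt r)\}$. It increases as $\phi$ moves away from $\theta$ and is at least $c(\phi-\theta)^2$ on $\Theta$. This proves (i).

For (ii), apply the same inequality to $\bar\phi_u$, with $s=1$ for the mean and $s=1/(2\rho^2)$ for the variance. Then $\Lambda_s$ and its derivative vanish at $\theta$, and its second derivative is bounded on $\Theta$.

Next, $\psi_u(\lambda)\le C\lambda^2$, for all $\lambda$ in the mean case and for $|\lambda|\le1/(4\rho)$ in the variance case. Taking $\lambda=\pm c\kappa$ in (7) gives (iii). The first $N$ background indices form at most $k+1$ pure intervals, so (iii) with $\kappa=\sqrt{L/N}$ gives $Na_N^2\le CL$.

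For the remaining bound, put $b_N=Na_N/(N+1)$ and sum the identity

$$
(N+1)a_{N+1}^2-Na_N^2=\frac{\zeta_{N+1}^2}{N+1}+2b_N\zeta_{N+1}-\frac N{N+1}a_N^2\tag{8}
$$

to obtain

$$
\frac12\sum_{N\ge m}a_N^2\le ma_m^2+\sum_{N>m}\frac{\zeta_N^2}N+2\sum_{N\ge m}b_N\zeta_{N+1}.
$$

In the variance case, replace $\zeta_N^2$ on the right by zero when $|\zeta_N|>N$, and $b_N$ by zero when $|b_N|>1$. This changes nothing when (iii) holds, since then $|\zeta_N|\le CL\le m$ and $a_N^2\le CL/m\le1$.

The first term on the right is at most $CL$. For the second, $e^x\le1+xe^x$ gives $\mathbb Ee^{\zeta_N^2/(4N)}\le1+C/N$, because the exponent is at most $\zeta_N^2/4$ in the mean case and $|\zeta_N|/4$ in the variance case. By independence and Markov's inequality, the second term is at most $CL$ except with probability $e^{-L}$. Finally, (7) with coefficients $cb_N$, for small $c$, bounds the third term by $\frac14\sum a_N^2+CL$. This proves (iv). ∎

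The rest of the proof is deterministic and takes place on this event.

### B.2 An accurate background gives an accurate segmentation

Fix $t\in[m,n]$, and let $(v_u)_{m\le u\le t}$ be constant or equal to $(w_{u-1})$. Call this sequence *accurate* if

$$
v_u\in\Theta,\qquad |v_u-\theta_0|\le\kappa_i/2\ \text{ for } u\in S_i,\qquad\sum_{u\in G\cap[m,t]}(v_u-\theta_0)^2\le\gamma\beta .
$$

Let $T_i=S_i\cap[m,t]$, $1\le i\le j$, be the true segments begun by time $t$. Only $T_j$ can be incomplete. Put $H=4(k+1)/c$, with $c$ from Lemma 2(i), and $h_i=H\beta/\kappa_i^2$. For $K>H$, (6) gives $h_i<\min(|S_i|,g_i)$.

**Lemma 3.** *If $(v_u)$ is accurate, the segments of any minimiser of (2) can be listed as $J_1,\dots,J_j$, with $J_j$ possibly empty when $t<e_j$, so that*

$$|T_i\setminus J_i|\le h_i\quad\text{and}\quad|J_i\cap G|\le h_i\qquad(1\le i\le j).$$

*Proof.* Define the *excess* of a segmentation as its cost minus $\sum_{u=m}^t\mathcal C(x_u;\theta(u))$. Let the minimiser have $q$ segments and fitted values $\phi_u$, so that $\phi_u=v_u$ outside the segments. Put $E=\sum_u(\bar\phi_u-\theta(u))^2$.

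The true and fitted boundaries cut $[m,t]$ into at most $2q+2k+1$ pure intervals. By (i),

$$
\text{excess}\ \ge\ cE+q\beta-2(2q+2k+1)L.\tag{9}
$$

The segmentation $T_1,\dots,T_j$ has excess at most $(j+C\gamma)\beta$, since each segment contributes at most $\beta$ and (ii) bounds the rest. Comparing the two bounds for small $\gamma$ gives first $q\le j$, and then

$$
cE\le(j-q+C\gamma)\beta\le(k+1)\beta.\tag{10}
$$

Say that a fitted segment *matches* $i$ if it meets $T_i$ and its fitted value $\phi$ satisfies $|\bar\phi-\theta_i|<\kappa_i/2$. Two kinds of point contribute at least $\kappa_i^2/4$ to $E$:

- points of $T_i$ that lie in no segment matching $i$;
- points of $G$ that lie in a segment matching $i$.

There are therefore at most $4E/\kappa_i^2\le h_i$ such points. Since $h_i<g_i$, a segment matching $i$ cannot reach an earlier true segment, so no segment matches two indices. Since $h_i<|S_i|$, every complete $T_i$ has a match.

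If $j$ also has a match, then $q\le j$ makes the matching a bijection, and we are done. The same is true for the indices $1,\dots,j-1$ if $j$ has no match and $q=j-1$, in which case we take $J_j=\emptyset$.

It remains to exclude the case in which $j$ has no match and $q=j$. Here (10) gives $|T_j|\kappa_j^2\le4E\le C\gamma\beta$. Since $|v_u-\theta_j|\le3\kappa_j/2$ on $T_j$, (ii) shows that the segmentation $T_1,\dots,T_{j-1}$ has excess at most $(j-1+C\gamma)\beta$. By (9), the minimiser has excess at least $(j-C\gamma)\beta$. This is a contradiction for small $\gamma$. ∎

### B.3 The first pass

Let $G_t=G\cap[0,t]$ and $N_t=|G_t|$. By (6),

$$
N_t\ge g_i\ge K\beta/\kappa_i^2\quad\text{whenever } s_i\le t+1.\tag{11}
$$

**Lemma 4.** *The sequence $(w_{u-1})$ and the constant sequence $w_n$ are both accurate on $[m,n]$.*

*Proof.* We prove by induction that

$$
|w_t-\theta_0|\le2|a_{N_t}|+\frac{C_*\beta}{N_t}\sum_{i:\,s_i\le t}\frac1{\kappa_i},\tag{12}
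$$

where $C_*$, fixed below, depends only on $k$ and $\rho$. The case $t=m-1$ holds because $w_{m-1}-\theta_0=a_m$.

Whenever (12) holds, (iv) and (11) give

$$
N_t(w_t-\theta_0)^2\le C(L+C_*^2\beta/K)\le\gamma\beta .\tag{13}
$$

By (11), this implies $|w_t-\theta_0|\le\kappa_i/2$ whenever $s_i\le t+1$. It also implies $w_t\in\Theta$, since in the variance case $N_t\ge m\ge\beta$.

Suppose that (12) holds at all times before $t$. The numbers $N_{u-1}$, $u\in G$, are distinct, so

$$
\sum_{u\in G\cap[m,t]}(w_{u-1}-\theta_0)^2\le C\sum_{N\ge m}a_N^2+CC_*^2\sum_i\frac{\beta^2}{\kappa_i^2}\sum_{N\ge g_i}\frac1{N^2}\le C(L+C_*^2\beta/K)\le\gamma\beta .
$$

Thus $(w_{u-1})$ is accurate on $[m,t]$. By Lemma 1(a), Lemma 3 applies to the first pass at every time up to $t$.

Now $w_t$ is the mean of the $y_u$ over $B(t')$, with $t'$ as in Lemma 1(b). A point of the symmetric difference $B(t')\,\triangle\,G_t$ is either misclassified at time $t'$, or lies in $G\cap(t',t]$ and is misclassified at time $t$. By Lemma 3, this difference is therefore a disjoint union of at most $C$ pure intervals. Each such interval $I$ lies in $G$ or in $S_i$ and has $|I|\le h_i$, for some $i$ with $s_i\le t$. By (11), and by (iii) with $\kappa=\kappa_i$,

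$$
|I|\le\frac{HN_t}K,\qquad\Big|\sum_I(y_u-\theta_0)\Big|\le h_i\kappa_i+C\Big(h_i\kappa_i+\frac L{\kappa_i}\Big)\le\frac{C\beta}{\kappa_i}.
$$

For large $K$, it follows that

$$
|B(t')|\ge\frac{N_t}2,\qquad\Big|\sum_{B(t')}(y_u-\theta_0)\Big|\le N_t|a_{N_t}|+C\beta\sum_{i:\,s_i\le t}\frac1{\kappa_i}.
$$

The last constant $C$ does not depend on $C_*$, $\gamma$ or $K$. Taking $C_*$ to be twice this constant and dividing gives (12) at time $t$.

The induction shows that $(w_{u-1})$ is accurate on $[m,n]$. Inequality (13) at $t=n$, with its two consequences, shows the same for the constant $w_n$. ∎

### B.4 The second pass

By Lemmas 1 and 4, we may apply Lemma 3 at $t=n$ to the output. This gives $\hat k=k$, $|S_i\setminus J_i|\le h_i$ and $|J_i\cap G|\le h_i$. Since $h_i<\min(|S_i|,g_i)$, the segment $J_i$ meets $S_i$ and no earlier true segment. The $J_i$ are therefore in time order.

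If $J_i$ meets a later segment $S_p$, it contains the whole gap of $g_p$ points before $S_p$. It contains at most $h_p<g_p$ points of $S_p$, because those points lie outside $J_p$. Hence $|J_i\setminus S_i|\le2|J_i\cap G|\le2h_i$.

The endpoints of the overlapping intervals $J_i$ and $S_i$ thus differ by at most $2h_i=2H\beta/\kappa_i^2$. As $\Delta_i\le C\kappa_i^2$, this is less than $A\beta/\Delta_i$ for a suitable $A$. ∎

## C Proof of Proposition 1 (Counterexamples)

In (a) and (b), take a change in mean with $\sigma=1$, $l=n$ and $\theta_i=\theta_0+1$, and work on the event of Lemma 2. The bound (9) requires neither (6) nor an accurate background, so it applies to the second pass whatever the value of $w_n$.

**(a)** Place two segments of length $\lceil M\log(n)^{1+\delta}\rceil$ near $n/3$ and $2n/3$, with $M$ large enough for (3). By (ii) with $\phi=\theta_0$, the single segment $[1,n]$ has excess at most $\beta+CM\beta/\alpha+CL$. By (9), any segmentation with two segments has excess at least $2\beta-CL$. So $\hat k\ne2$ when $\alpha$ and $n$ are large.

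**(b)** Take three segments of length about $n/4$, separated by single background points, with $e_3=n-1$. By (ii), the segmentation $[1,s_1-1],[s_1,n]$ has excess at most $2\beta+CL$. Any segmentation with three segments has excess at least $3\beta-CL$. So $\hat k\ne3$ for large $n$.

**(c)** With $\mu=0$ and $m=1$, the starting value is $w_0=x_0^2$. The event that $|x_0|\le n^{-3}$ and $|x_t|\ge n^{-2}$ for all $1\le t\le n$ has probability of order $n^{-3}$. On this event $r_t=x_t^2/x_0^2\ge n^2$, so for large $n$,

$$\mathcal C(x_t;w_0)-\mathcal C(\{t\})=\tfrac12(r_t-1-\log r_t)>\beta .$$

The background is never updated, and both passes place every point of $[1,n]$ in a segment. Thus $\hat s_1=1$, and the event in (5) fails.

**(d)** Let $l=1$ and $p=\sqrt{2\beta}$, and let the data be iid uniform on $[-5p,5p]$, so that $\theta_0=0$. A point is accepted as background exactly when $|x_t-w_{t-1}|<p$. Condition on $x_0\in(2p,3p)$.

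While $|w_t-x_0|<p$, the acceptance window lies inside the support. Hence $w_t$, stopped when $|w_t-x_0|$ first reaches $p$, is a martingale. Its squared increments sum to at most $p^2\sum_{N\ge2}N^{-2}<2p^2/3$. By Doob's maximal inequality, with conditional probability at least $1/3$ it is never stopped. In that case $w_t>p$ for all $t$. ∎
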